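\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{\bf No Admissible Minimax Estimator of a Normal Mean in Three or More
Dimensions Has a Holonomic Risk Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X\sim{\cal N}_k(\theta,I_k)$ with $k\ge3$, and let the loss be quadratic.
Fourdrinier, Strawderman and Wells proposed to construct Bayes minimax
estimators by prescribing the unbiased estimate of risk and solving for the
prior. We settle this inverse problem for all holonomic prescriptions, a class
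that contains the algebraic, Bessel and hypergeometric functions together with
their sums, products and primitives. The only generalized Bayes minimax
estimator whose risk, or unbiased estimate of risk, is holonomic is $X$ itself.
No symmetry is assumed. Hence every minimax estimator with a holonomic risk is
inadmissible. Among priors of polynomial growth whose Bayes rule has bounded
risk, the risk is holonomic exactly when the prior density is a polynomial.
For spherical priors we also prove two sharp quantitative results. If $a>1/4$,
an admissible estimator with bounded risk is determined by its risk modulo
$O(e^{-a\|\theta\|^2})$, and no generalized Bayes estimator other than $X$
matches the risk of a minimax James--Stein estimator to that accuracy. Both
statements fail for every $a<1/4$.
\end{abstract}

\noindent AMS 2020 subject classifications: Primary 62C20, 62C15, 62C10;
secondary 32A15, 44A10.

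\noindent Keywords and phrases: admissibility, Bayes estimate, entire function,
holonomic function, minimax estimate, unbiased estimate of risk.

\section{Introduction}

Two kinds of minimax estimators of a multivariate normal mean have been known
for a long time. The estimator of James and Stein \cite{JS61} has an explicit
risk function but is inadmissible. The proper Bayes estimators of Strawderman
\cite{Str71}, of Fourdrinier, Strawderman and Wells \cite{FSW98} and of
Bhagwat, Strawderman and George \cite{BSG26} are admissible, but their risks
are studied through bounds and numerical integration. This paper asks whether
one estimator can have both advantages.

Let $X\sim{\cal N}_k(\theta,I_k)$, where $k\ge3$ throughout. A prior $\pi$ with
marginal $m$ has the Bayes estimator $\delta_\pi(X)=X+\gamma(X)$, where
$\gamma=\nabla\log m$. By Stein's identity \cite{Ste81}, its quadratic risk is
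\begin{equation}\label{sure}
R(\theta,\delta_\pi)=k+E_\theta[S(X)],\qquad
S=2\dv\gamma+\|\gamma\|^2=4\,\frac{\Delta\sqrt m}{\sqrt m}.
\end{equation}
Fourdrinier, Strawderman and Wells \cite{FSW25} proposed to read (\ref{sure})
backwards. They choose an explicit radial function $S\le0$, solve the linear
equation $4\Delta z=Sz$, and seek the prior by inverting an integral transform
of $m=z^2$. Their theorem is conditional on the existence of the inverse, and
they leave open whether the method can deliver proper Bayes minimax rules. The
underlying question is which functions are the risks of Bayes minimax
estimators.

We answer it for holonomic functions, that is, solutions of linear differential
equations with polynomial coefficients. This is a standard formalization of
``expressible by special functions'' \cite{Zei90}. Theorem \ref{th1} shows that
$X$ is the only generalized Bayes minimax estimator for which $R$ or $S$ is
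holonomic, whether or not the prior is spherical. It follows that every minimax
estimator with a holonomic risk is inadmissible. Thus the computational
difficulty reported in \cite{FSW25} reflects a real obstruction, which a better
choice among these special functions cannot remove.

One may then ask how nearly a prescribed risk can be attained. The targets
treated in \cite{FSW25} are the risks of the minimax James--Stein estimators,
including the constant risk $k$. Theorem \ref{th2} shows that no spherical
prior other than the flat one attains any of them with error
$O(e^{-a\|\theta\|^2})$ when $a>1/4$. Priors of Strawderman's type do so for
every $a<1/4$. The same threshold decides whether a spherical admissible
estimator with bounded risk is identified by the tail of its risk.

The closest earlier results concern (\ref{sure}) without the requirement that
$m$ be a true marginal. Brown \cite{Bro88} and DasGupta and Strawderman
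\cite{DS97} studied the resulting differential inequalities and Riccati
equations. In second order asymptotic theory, Hartigan \cite{Har10} showed that
every smooth decision rule has a prior with matching risk. Our theorems show
that the exact problem behaves very differently. There are also rigidity
results that start from the form of the estimator rather than its risk. Linear
posterior means characterize conjugate priors \cite{DY79}, and a polynomial log
marginal must have degree at most two \cite{DP25}. For general background see
Chapter 3 of \cite{FSW18}.

Section 2 sets out the model. Section 3 treats general priors and applies the
result to the construction in \cite{FSW25}. Section 4 treats spherical priors,
and Section 5 discusses what remains open. Two preliminary lemmas are proved in
the Appendix.

\section{The Model}

Let $\phi$ be the standard normal density on $\R^k$. A prior is a nonzero
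positive measure $\pi$ whose marginal $m=\phi*\pi$ is finite everywhere. It is
\emph{tempered} if the mass of the ball $B(0,r)$ grows at most polynomially in
$r$ or, equivalently, if $m$ grows at most polynomially. Proper priors are
tempered. An estimator is minimax when its risk is at most $k$ everywhere.

We use two results of Brown \cite{Bro71}. Every admissible estimator agrees
almost everywhere with some $\delta_\pi$. If $m(x)=\ell(\|x\|)$ and
$\delta_\pi$ is admissible, then
\begin{equation}\label{brown}
\int_1^\infty\frac{dr}{r^{k-1}\ell(r)}=\infty .
\end{equation}

The integral that defines $m$ converges at complex arguments $\zeta=x+iy$. It
gives an entire function on $\CC^k$ with
\begin{equation}\label{ridge}
|m(x+iy)|\le m(x)\,e^{\|y\|^2/2}.
\end{equation}
Hence $S$ has the meromorphic continuation
\begin{equation}\label{merom}
S=2\,\frac{\Delta m}{m}-\frac{\nabla m\cdot\nabla m}{m^2}
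=2\Delta\log m+\nabla\log m\cdot\nabla\log m .
\end{equation}
For holomorphic functions, $\nabla$ and $\Delta$ are formed with the
derivatives $\partial_j=\partial/\partial\zeta_j$, and the dot product involves
no conjugation. The letters $c$ and $C$ denote positive constants that may
change from line to line.

\begin{lemma}\label{reg}
Assume that $\delta_\pi$ has bounded risk.
\begin{enumerate}
\item The function $\gamma$ and all its derivatives are bounded on $\R^k$. In
particular (\ref{sure}) holds, $\log m$ is Lipschitz on $\R^k$, and
$\log|m(\zeta)|\le C(1+\|\zeta\|^2)$ on $\CC^k$.
\item If $\delta_\pi$ is minimax, then $\pi$ is tempered and $m$ is not a
polynomial of positive degree.
\end{enumerate}
\end{lemma}

A real analytic function $f$ on $\R^k$ is \emph{holonomic} if, for each $j$, it
satisfies an equation
\begin{equation}\label{hol}
\sum_{i=0}^{n_j}p_{ji}(x)\,\partial_j^{\,i}f(x)=0,
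\end{equation}
where the $p_{ji}$ are polynomials in $x_1,\dots,x_k$ and $p_{jn_j}\ne0$. The
algebraic, exponential, error, Bessel, Whittaker and generalized hypergeometric
functions satisfy such equations. The property is preserved by sums, products,
derivatives, primitives and algebraic substitutions, though not in general by
division. For example, $\delta^{JS}_\alpha(X)=(1-\alpha/\|X\|^2)X$ has the
holonomic risk
\[
R(\theta,\delta^{JS}_\alpha)=k-\frac{\alpha(2k-4-\alpha)}{k-2}\;
{}_1F_1\!\left(1;\frac k2;-\frac{\|\theta\|^2}{2}\right).
\]

\begin{lemma}\label{transfer}
If $\delta_\pi$ has bounded risk, then this risk is holonomic if and only if
$S$ is holonomic.
\end{lemma}

\section{General Priors}

\subsection{The Main Result}

\begin{theorem}\label{th1}
Let $k\ge3$.
\begin{enumerate}
\item If $\pi$ is tempered and $\delta_\pi$ has bounded risk, the following are
equivalent:
\begin{enumerate}
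\item the risk of $\delta_\pi$ is holonomic;
\item $S$ is holonomic;
\item the continuation (\ref{merom}) is holomorphic outside the zero set of some
nonzero polynomial;
\item $\pi$ has a polynomial density.
\end{enumerate}
In particular, no proper Bayes estimator has a bounded holonomic risk.
\item The only generalized Bayes minimax estimator that satisfies (a), (b) or
(c) is $X$.
\item Every minimax estimator with a holonomic risk is inadmissible.
\end{enumerate}
\end{theorem}

Disproving holonomy by exhibiting too many singularities is a familiar strategy
\cite{FGS05}. The difficulty here is that a zero of $m$ need not be a pole of
$S$. For instance, $m=\cosh^2x_1$ has infinitely many hyperplanes of complex
zeros, while $S=4$. Step 3 below deals with this. It combines the
Wiman--Valiron idea of evaluating a differential equation at a point of maximum
modulus \cite{Hay74} with Aleksandrov's estimate of a contact set
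\cite[Section 9.1]{GT01}. The latter supplies maximum points that stay away
from the poles of $S$.

\medskip
\noindent{\tt Proof}
Lemma \ref{transfer} gives the equivalence of (a) and (b). Under (d), $m$ is a
positive polynomial and $S$ is rational, so (b) holds. Step 1 shows that (b)
implies (c), and Steps 2--4 show that (c) implies (d).

\medskip
\noindent{\it Step 1: the poles of a holonomic $S$.}
The equations (\ref{hol}) for $S$ persist on $\CC^k$. Let $p$ be the product of
their leading coefficients. Suppose that a component of the polar set of $S$ is
not contained in $\{p=0\}$. Near a generic point of this component we have
$p\ne0$ and $S=A/w^n$, where $n\ge1$, $A$ and $w$ are holomorphic, $A\ne0$, and
$\partial_jw\ne0$ for some $j$. Then $\partial_j^{\,i}S$ has a pole of order
exactly $n+i$ along $\{w=0\}$. The leading term of the $j$th equation cannot be
cancelled by the others. This contradiction proves (c).

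\medskip
\noindent{\it Step 2: under (c), $S$ is rational.}
Let $p$ be the polynomial in (c). The poles of $\nabla\log m$ are simple, so
those of $S$ have order at most two. Hence $p^2S$ is entire.

We need a crude form of the lemma of the logarithmic derivative \cite{Vit77}.
Let $f\not\equiv0$ be entire with $\log|f|\le C(1+\|\zeta\|^2)$, and let $B_r$
be the ball of radius $r\ge1$ in $\CC^k$. The submean inequality, at a point
where $f\ne0$, gives $\int_{B_{2r}}|\log|f||\le Cr^{2k+2}$. By the Riesz
decomposition, a subharmonic function $v$ satisfies
$\int_{B_r}\|\nabla v\|\le Cr^{-1}\int_{B_{2r}}|v|$. Therefore
\[
\int_{B_r}|\partial_jf/f|\le Cr^{2k+1}.
\]
Apply this to $m$ and to each $\partial_jm$ that is not identically zero. Since
\[
|\partial_j^2m/m|^{1/2}\le|\partial_j^2m/\partial_jm|+|\partial_jm/m|,
\]
we obtain $\int_{B_r}|S|^{1/2}\le Cr^{2k+1}$. The function $|p^2S|^{1/2}$ is
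subharmonic, so it grows at most polynomially. By Liouville's theorem, $p^2S$
is a polynomial.

Write $S=P/Q$ with real polynomials $P$ and $Q$, and let $P_*$ and $Q_*$ be
their leading homogeneous parts. As $S$ is bounded on $\R^k$, we have
$\deg P\le\deg Q$. Put $\beta=1$ if the degrees are equal, and $\beta=1/2$
otherwise, including when $P=0$. Then, as $\rho\to\infty$,
\begin{equation}\label{small}
S(\rho\zeta)=O(\rho^{2\beta-2})\quad
\mbox{uniformly on compact subsets of }\{Q_*\ne0\}.
\end{equation}

\medskip
\noindent{\it Step 3: the growth of $m$.} We claim that
\begin{equation}\label{growth}
\log|m(\zeta)|\le C(1+\|\zeta\|^\beta)\qquad\forall\zeta\in\CC^k .
\end{equation}
Fix $y_0=1/2000$, $\varepsilon=y_0/20$ and $\eta=y_0^3/8$, and define
\[
\nu(x+iy)=(\varepsilon^2\|x\|^2+\|y\|^2)^{1/2},\qquad
M(r)=\max_{\nu(\zeta)\le r}\log|m(\zeta)|.
\]
Suppose that $M(r)/r^\beta\to\infty$ along a sequence of radii $r_0\to\infty$.
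Since $M(r)=O(r^2)$, the function $M(r)/r^3$ attains its maximum over
$[r_0,\infty)$ at some $\rho$. With $T=M(\rho)$,
\begin{equation}\label{peak}
T/\rho^\beta\ge M(r_0)/r_0^\beta\to\infty .
\end{equation}
Below, $r_0$ is large and the constants do not depend on it. The function
$U(\zeta)=T^{-1}\log|m(\rho\zeta)|$ satisfies
\begin{equation}\label{U}
\max_{\nu\le1}U=1,\qquad U\le\max(1,\nu^3),\qquad
U\le o(1)\ \mbox{ on }\ \R^k\cap\{\nu\le6\}.
\end{equation}
The last bound holds because $\pi$ is tempered and $(\log\rho)/T\to0$.

Identify $\CC^k$ with $\R^{2k}$. Let $\Gamma$ be the set of points that are
global maximizers of
\[
U(\zeta)-\nu(\zeta)^4/4-\langle q,\zeta\rangle
\]
for some $q\in\R^{2k}$ with $\|q\|\le\eta$. For such $q$ we have
$|\langle q,\zeta\rangle|\le\nu(\zeta)/20$. By (\ref{U}), each maximum is
attained and is at least $1/2$. It follows that $\nu\le5$ and $U\ge1/4$ on
$\Gamma$. In particular, $\Gamma$ is compact and $U$ is smooth and harmonic
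near it.

We first show that $\Gamma$ stays away from $\R^k$. Let $x+iy\in\Gamma$ with
$\|y\|<1$, and write $y=\|y\|\omega$ with $\omega$ a real unit vector. Consider
the subharmonic function $\lambda\mapsto U(x+\lambda\omega)$ on the upper half
of the unit disc. It is at most $o(1)$ on the diameter and at most $6^3$ on the
arc. The harmonic measure of the arc at $i\|y\|$ is $(4/\pi)\arctan\|y\|$.
Hence $1/4\le o(1)+276\|y\|$, and so $\|y\|\ge y_0$ throughout $\Gamma$.

At a point of $\Gamma$, the first order conditions are
\[
\nabla_xU=\nu^2\varepsilon^2x+q_x,\qquad\nabla_yU=\nu^2y+q_y .
\]
Here $\varepsilon^2\|x\|\le5\varepsilon\le\|y\|/4$ and $\eta\le\nu^2\|y\|/8$.
Thus $\|\nabla_xU\|\le\frac38\nu^2\|y\|$ and
$\|\nabla_yU\|\ge\frac78\nu^2\|y\|$. Let $\Phi$ be a local branch of
$T^{-1}\log m(\rho\zeta)$. Then $\nabla\Phi=\nabla_xU-i\nabla_yU$, so that
\[
\re(\nabla\Phi\cdot\nabla\Phi)=\|\nabla_xU\|^2-\|\nabla_yU\|^2\le-y_0^6/2 .
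\]
The second order condition bounds the real Hessian of $U$ from above by that of
$\nu^4/4$. The Hessian of $U$ has trace zero, so its norm is at most $C$ on
$\Gamma$. In particular $|\Delta\Phi|\le C$ there. Since $T\to\infty$,
(\ref{merom}) gives
\begin{equation}\label{large}
|S(\rho\zeta)|=\frac{T^2}{\rho^2}
\left|\nabla\Phi\cdot\nabla\Phi+\frac2T\,\Delta\Phi\right|
\ge c\,\frac{T^2}{\rho^2}\qquad\forall\zeta\in\Gamma .
\end{equation}

The real gradient of $U-\nu^4/4$ maps $\Gamma$ onto the ball $\{\|q\|\le\eta\}$,
and its Jacobian is bounded on $\Gamma$. By the area formula, the volume of
$\Gamma$ is bounded below by a positive constant. The volume of
$\{\nu\le5,\ |Q_*|<t\}$ tends to zero with $t$. Hence, for a fixed $t>0$,
$\Gamma$ meets the compact set $\{\nu\le5,\ |Q_*|\ge t\}$. At a common point,
(\ref{small}) and (\ref{large}) give $T\le C\rho^\beta$. This contradicts
(\ref{peak}) and proves (\ref{growth}).

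\medskip
\noindent{\it Step 4: $m$ is a polynomial.}
Suppose first that $\beta=1$. Choose a real unit vector $\omega$ with
$P_*(\omega)Q_*(\omega)\ne0$. There are $b,h>0$ such that, for large $t$, $S$
has constant sign and $|S|\ge4b^2$ on the real ball $B(t\omega,ht)$. For smooth
$\chi$ with compact support,
\[
\int S\chi^2=\int\|\chi\gamma-2\nabla\chi\|^2-4\int\|\nabla\chi\|^2
\ge-4\int\|\nabla\chi\|^2 .
\]
Taking for $\chi$ a fixed bump function rescaled to that ball shows that the
sign is positive.

Thus $z=\sqrt m$ satisfies $\Delta z\ge b^2z$ on the ball. The function
$v(x)=\sum_j\cosh(b(x_j-t\omega_j))$ satisfies $\Delta v=b^2v$, and the maximum
principle gives
\[
z(t\omega)\le\frac{k}{\cosh(bht/\sqrt k)}\ \max_{B(t\omega,ht)}z .
\]
As $\pi$ is tempered, $f(t)=m(t\omega)$ decreases exponentially when
$t\to+\infty$. By (\ref{growth}), $f$ is a nonzero entire function of
exponential type, and it is polynomially bounded on the real line. Every such
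function satisfies $\int_\R|\log|f(t)||\,(1+t^2)^{-1}dt<\infty$
\cite[Chapter 6]{Boa54}. This is a contradiction.

Hence $\beta=1/2$. Choose an integer $n$ with $m(x)\le C(1+\|x\|)^n$ on $\R^k$.
For every real unit vector $\omega$, the entire function
$\lambda\mapsto m(\lambda\omega)$ has order at most $1/2$. The
Phragm\'en--Lindel\"of principle, applied to $m(\lambda\omega)/(\lambda\pm i)^n$
in the two half planes, shows that it is a polynomial of degree at most $n$.
The homogeneous Taylor terms of $m$ of higher degree therefore vanish on
$\R^k$, and $m$ is a polynomial.

Convolution with $\phi$ is a bijection of the polynomials and is injective on
tempered distributions. Hence (d) holds. A positive polynomial is not
integrable, which completes Part 1.

\medskip
If $\delta_\pi$ is minimax and satisfies (a), (b) or (c), then $\pi$ is tempered
by Lemma \ref{reg}. By Part 1, $m$ is a polynomial, and by Lemma \ref{reg} it is
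constant. This proves Part 2. An admissible minimax estimator with a holonomic
risk would be generalized Bayes and hence equal to $X$, which is inadmissible
for $k\ge3$. This proves Part 3. \hfill$\Box$

\medskip
\noindent{\bf Remark.} Neither hypothesis of Part 1 can be dropped. A normal
prior is tempered and has a quadratic, unbounded risk. The prior density
$e^{\theta_1}$ is not tempered and has the constant risk $k+1$.

\subsection{An Example: Prescribing the Unbiased Estimate of Risk}

Theorem 3.1 of \cite{FSW25} starts from a nonpositive function
$\varphi(u)=u^{-2}\sum_{j\ge0}b_ju^j$, which corresponds to
$S(x)=2\varphi(\|x\|)$. Suppose that the series converges for all $u$, and that
one of the solutions constructed there is the transform of a spherical prior.
The Bayes estimator is then minimax. Moreover, $S$ is a meromorphic function of
the single variable $\zeta\cdot\zeta$. It has no pole at $0$ because $m(0)>0$,
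and none elsewhere because the series converges. By Part 2, the prior is flat
and $\varphi=0$.

The same conclusion holds if the nonpositive function $\varphi$ is rational or
algebraic, or if it solves any nontrivial linear differential equation with
polynomial coefficients. Indeed, a meromorphic solution of such an equation has
only finitely many poles. A successful choice of $\varphi$ must therefore have
infinitely many complex poles. In particular, nonnegativity of the function $F$
in that theorem does not ensure that it is the transform of a prior.

\section{Spherical Priors}

\subsection{The Main Result}

We now allow an error in the prescribed risk. A bounded modification of
$\delta_\pi$ on a compact set changes its risk by $O(e^{-a\|\theta\|^2})$ for
every $a<1/2$. Within the class of Bayes estimators the threshold is different.

\begin{theorem}\label{th2}
Let $k\ge3$ and $a>1/4$.
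\begin{enumerate}
\item Let $\pi_1$ and $\pi_2$ be spherical priors whose Bayes estimators are
admissible and have bounded risks. If
\[
|R(\theta,\delta_{\pi_2})-R(\theta,\delta_{\pi_1})|\le Ce^{-a\|\theta\|^2}
\qquad\forall\theta\in\R^k,
\]
then $\delta_{\pi_1}=\delta_{\pi_2}$.
\item Let $\pi$ be a spherical prior and let $0\le\alpha\le2k-4$. If
\[
|R(\theta,\delta_\pi)-R(\theta,\delta^{JS}_\alpha)|\le Ce^{-a\|\theta\|^2}
\qquad\forall\theta\in\R^k,
\]
then $\delta_\pi(X)=X$.
\end{enumerate}
\end{theorem}

\noindent{\tt Proof}
As in \cite{FSW25}, put $s=\|x\|^2/2$ and $m(x)=G(s)$, and regard $S$ and
$z=\sqrt G$ as functions of $s$. Then
\begin{equation}\label{radial}
G^2S=\cQ[G]:=4sGG''+2kGG'-2s(G')^2,\qquad
(s^{k/2}z')'=\tfrac18\,s^{k/2-1}Sz .
\end{equation}
All the risks in the statement are bounded, so $|\log G(s)|=O(\sqrt s)$ as
$s\to\infty$.

For a continuous function $f$ on $(0,\infty)$ that is $O(1/s)$ at $0$, define
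its decay rate and its weighted Laplace transform by
\[
\kappa(f)=-\limsup_{s\to\infty}\frac{\log|f(s)|}{s},\qquad
\Lambda_f(\tau)=\int_0^\infty f(s)\,s^{k/2-1}e^{\tau s}\,ds .
\]
The transform is holomorphic for $\re\tau<\kappa(f)$. We use the classes
$\cE(K)$ and the Borel transforms $B_f$ recalled in Appendix \ref{A3}. Let
$D(L)$ be the closed disc with diameter $[0,L]$. By (\ref{ridge}), $G$ is entire
and
\[
\log|G(s)|\le(|s|-\re s)/2+O(1+\sqrt{|s|}),
\]
so that $G\in\cE(D(1))$.

We may assume that $a<1/2$. Let $\Omega$ be the open disc with diameter
$(-1,\,2a/(1-2a))$. Because $a>1/4$, we can fix $L>1$ such that
$D:=D(L)\subset\Omega$.

Let $\sigma$ be the difference of the two unbiased estimates of risk, and put
$\kappa=\kappa(\sigma)\in[0,\infty]$. Let $d$ be the difference of the risks,
as a function of $\|\theta\|^2/2$. Fubini's theorem and a Gaussian integration
give
\[
\Lambda_\sigma(\tau)=(1+\tau)^{-k/2}\,\Lambda_d\!\left(\frac{\tau}{1+\tau}\right),
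\qquad-1<\tau<0 .
\]
Now $\kappa(d)\ge2a$, and $\re(\tau/(1+\tau))<2a$ on $\Omega$. Hence
$\Lambda_\sigma$ is holomorphic on
\[
W=\{\re\tau<\kappa\}\cup\Omega .
\]

\medskip
\noindent{\it Claim. Suppose that $\kappa\le L$, and put
$D_\kappa=\{t\in D:\re t\ge\kappa\}$. There is no identity
\begin{equation}\label{claim}
V\sigma=F+J
\end{equation}
in which $V\in\cE(4D)$, $\log V(s)=o(s)$ as $s\to\infty$,
$F\in\cE(D_\kappa+3D)$ and $\kappa(J)>\kappa$.}

\medskip
Suppose that there is one, and let $K=D_\kappa+3D$. Every nonzero point of $D$
has positive real part. Thus $K$ lies in $\{\re t\ge\kappa\}$ and meets the line
$\re t=\kappa$ only in points of $D$. We continue $\Lambda_F$ across this line.

For $\re\tau<\kappa$, the representation (\ref{polya}) gives
\begin{align}
\Lambda_F(\tau)&=\Gamma(k/2)\oint B_F(t)\,(t-\tau)^{-k/2}\,dt,\label{c1}\\
\Lambda_F(\tau)&=\oint B_V(t)\,\Lambda_\sigma(\tau-t)\,dt-\Lambda_J(\tau),
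\label{c2}
\end{align}
with contours that closely surround $K$ and $4D$, respectively. The right side
of (\ref{c1}) is holomorphic outside $K+[0,\infty)$. This covers the points of
the line that are not in $D$. It also gives
$\Lambda_F(\tau)=O(|\tau|^{-k/2})$ as $|\im\tau|\to\infty$ in any vertical
strip. At a point $\tau$ of the line that is in $D$, we have
$\tau-4D\subset W$. Hence the right side of (\ref{c2}) is holomorphic near that
point.

By compactness, $\Lambda_F$ extends to $\re\tau<\kappa+2\epsilon$ for some
$\epsilon>0$. It is integrable on vertical lines because $k\ge3$. Moving the
line of Laplace inversion to $\re\tau=\kappa+\epsilon$ gives
$\kappa(F)\ge\kappa+\epsilon$. Then (\ref{claim}) gives
$\kappa(\sigma)>\kappa$, a contradiction. This proves the Claim.

\medskip
\noindent{\it Part 1.} Here $\sigma=S_2-S_1$, and (\ref{claim}) holds with
\[
V=G_1^2G_2^2,\qquad F=G_1^2\cQ[G_2]-G_2^2\cQ[G_1],\qquad J=0 .
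\]
Since $F\in\cE(4D)$ and $4D=D_0+3D$, the Claim excludes $\kappa=0$.

By (\ref{radial}), the Wronskian $w=s^{k/2}(z_1z_2'-z_2z_1')$ satisfies
$w'=s^{k/2-1}z_1z_2\sigma/8$. It therefore has a finite limit $w_\infty$, and
$\kappa(w-w_\infty)\ge\kappa$. We have
\[
(z_2/z_1)'=\frac{w}{s^{k/2}G_1},\qquad(z_1/z_2)'=-\frac{w}{s^{k/2}G_2}.
\]
By (\ref{brown}), $\int_1^\infty ds/(s^{k/2}G_j)=\infty$ for $j=1,2$. Both
ratios remain positive, so $w_\infty=0$. Hence
$(\log(z_2/z_1))'=w/(s^{k/2}z_1z_2)$ has decay rate at least $\kappa$. After
multiplying $\pi_2$ by a constant, which does not change $\sigma$, we obtain
$\kappa(G_2-G_1)\ge\kappa$.

If $G_2\ne G_1$, then (\ref{indicator}) shows that $\kappa\le L$ and
$G_2-G_1\in\cE(D_\kappa)$. Substitute $G_2=G_1+(G_2-G_1)$ in $F$. Every term
that survives contains $G_2-G_1$, or one of its derivatives, as a factor. Hence
$F\in\cE(D_\kappa+3D)$, contrary to the Claim. This proves Part 1.

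\medskip
\noindent{\it Part 2.} Here $\sigma=S+b/s$ with $b=\alpha(2k-4-\alpha)/2$. Put
${\cal P}[G]=s\cQ[G]+bG^2$, so that
\[
sG^2\sigma={\cal P}[G]\in\cE(2D).
\]
The Claim again excludes $\kappa=0$.

When $\sigma=0$, the second equation in (\ref{radial}) is an Euler equation. It
has the solutions $s^{-\alpha/4}$ and $s^{-(2k-4-\alpha)/4}$, the second being
multiplied by $\log s$ if the exponents agree. Variation of constants, with the
integrals taken from infinity, gives a linear combination $z_0$ of these two
functions such that $\kappa(z-z_0)\ge\kappa$. We can write
\[
z_0(s)^2=A+\int_0^\infty f(t)\,e^{-ts}\,dt,
\]
where $A$ is a constant and $f$ is a finite linear combination of functions
$t^{\mu-1}(\log t)^j$ with $\mu>0$. Define
\[
H(s)=A+\int_0^Lf(t)\,e^{-ts}\,dt .
\]
Then $H\in\cE(D)$, and $H-z_0^2$ and its derivatives have decay rate at least
$L$. As ${\cal P}[z_0^2]=0$, it follows that
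\[
\kappa({\cal P}[H])\ge L,\qquad\kappa(G-H)\ge\min(\kappa,L).
\]
If $\kappa<L$, then $G-H\in\cE(D_\kappa)$. The choice $V=sG^2$,
$F={\cal P}[G]-{\cal P}[H]$ and $J={\cal P}[H]$ then contradicts the Claim.

Hence $\kappa\ge L$ and $G-H\in\cE(\{L\})$. The Borel transform
$B_H=B_G-B_{G-H}$ is therefore holomorphic outside $D(1)\cup\{L\}$. But $B_H(t)$
is a nonzero constant multiple of
\[
\frac At+\int_0^L\frac{f(v)}{t-v}\,dv,
\]
whose jump across $(1,L)$ is proportional to $f$. Thus $f$ vanishes on $(1,L)$
and, being analytic, on $(0,\infty)$. Finally, $G-A$ belongs to $\cE(D(1))$ and
has decay rate at least $L>1$. By (\ref{indicator}), $G=A$, that is,
$\delta_\pi(X)=X$. \hfill$\Box$

\subsection{An Example: Variance Mixtures Attain the Threshold}

Both parts of Theorem \ref{th2} fail for every $a<1/4$. For $\alpha>0$, take
the variance mixture of normals with mixing density
$h(v)=(1+v)^{(k-\alpha)/2-1}$, as in \cite{Str71,FSW98}. It is proper when
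$\alpha>k$, and its marginal is proportional to
\[
G(s)=\int_0^1t^{\alpha/2-1}e^{-ts}\,dt .
\]
The Bayes estimator is $(1-r(s)/(2s))X$, where an integration by parts gives
$r(s)=\alpha-2e^{-s}/G(s)$. The function $r$ increases from $0$ to $\alpha$, and
\begin{equation}\label{straw}
S=-\frac{r(2k-4-r)}{2s}-2r' .
\end{equation}
The risk is bounded, and the estimator is minimax when $\alpha\le2k-4$.

For every $0<t<1$, (\ref{straw}) differs from $-\alpha(2k-4-\alpha)/(2s)$ by
$O((1+1/s)e^{-ts})$. Completing the square in the Gaussian integral gives
\[
R(\theta,\delta_\pi)-R(\theta,\delta^{JS}_\alpha)
=O\!\left(\exp\left(-\frac{t\,\|\theta\|^2}{2(1+t)}\right)\right).
\]
As $t\uparrow1$, the coefficient tends to $1/4$. The values $\alpha=0$ and
$\alpha=2k-4$ give the same James--Stein risk, so Part 2 is sharp for every
target.

For Part 1, take $\alpha>k$ and add to the prior an atom of mass $\epsilon$ at
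the origin. The two Bayes estimators are distinct and admissible. Their
functions $S$ differ by at most $C_t\,\epsilon\,e^{-ts}$ for every $t<1$, so
their risks differ by $O(e^{-a\|\theta\|^2})$ for every $a<1/4$. If $k\ge5$ and
$k<\alpha<2k-4$, then (\ref{straw}) is at most $-c/(1+s)$. Both estimators are
then minimax for small $\epsilon$.

\medskip
\noindent{\bf Remark.} In Section 4.2 of \cite{FSW25}, a formal inversion aimed
at the constant risk $k$ produces the prior above with $\alpha=2k-4$. The
authors note that the inversion is invalid although the resulting estimator is
minimax. Theorem \ref{th2} shows that this prior is nevertheless an optimal
substitute for a solution: no other nonflat spherical prior approaches the
target with a larger Gaussian exponent.

\section{Concluding Remarks}

In three or more dimensions, minimaxity, admissibility and a holonomic risk
function are incompatible. For the construction of Bayes minimax rules, this
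suggests prescribing an upper bound on the risk rather than the risk itself, or
starting from the prior.

Three questions are not settled here. First, quotients of holonomic functions
are outside the scope of Theorem \ref{th1}. By (\ref{straw}) they do occur as
unbiased estimates of risk of admissible minimax rules, and we do not know
whether they occur as the risks of such rules. Second, a polynomial multiple of
a normal density gives a rational $S$, and it would be of interest to classify
the proper priors with unbounded holonomic risk. Third, our proof of Theorem
\ref{th2} uses spherical symmetry, and the threshold may be different without
it.

\appendix
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\section*{Appendix}

\subsection{Proof of Lemma \ref{reg}}

Part 1 is essentially due to Brown \cite{Bro71}. Since
$E_\theta\|\gamma(X)\|^2\le2R(\theta,\delta_\pi)+2k$, the integrals of
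$\|\gamma\|^2$ over unit balls are uniformly bounded. For fixed $x$, the map
$y\mapsto\gamma(y)+y-x$ is the gradient of the convex function
$\log m(y)+\|y-x\|^2/2$. At the center of a unit ball, the norm of the gradient
of a convex function is at most a constant times its integral over the ball.
Hence $\gamma$ is bounded. The posterior moment generating function
\[
E[e^{t\cdot(\theta-x)}\mid x]=e^{\|t\|^2/2}\,m(x+t)/m(x)
\]
is then bounded, uniformly in $x$ and $\|t\|\le1$. Thus every posterior moment
of $\theta-x$ is bounded in $x$, and so is every derivative of $\gamma$. The
complex growth bound follows from (\ref{ridge}).

For Part 2, we use the information inequality method of Hodges and Lehmann
\cite{HL51}. Put $g=\phi*\gamma$ and $v=\phi*\|\gamma\|^2$. Then $\|g\|^2\le v$,
and minimaxity means that $2\dv g+v\le0$. For smooth $\chi$ with compact
support,
\[
\int\chi^2v\le4\int\chi\,\nabla\chi\cdot g
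\le4\left(\int\|\nabla\chi\|^2\right)^{1/2}\left(\int\chi^2v\right)^{1/2}.
\]
Hence $\int(\phi*\chi^2)\|\gamma\|^2\le16\int\|\nabla\chi\|^2$. Taking a cutoff
equal to one on $B(x,2r)$ and supported in $B(x,3r)$ gives
\[
\int_{B(x,r)}\|\gamma\|^2\le Cr^{k-2}\qquad\forall x\in\R^k,\ r\ge1 .
\]
By Poincar\'e's inequality, the mean oscillation of $\log m$ on balls of radius
at least one is uniformly bounded. Compare its averages on successively doubled
balls about $x$ and about $0$, and use that $\log m$ is Lipschitz. This gives
$|\log m(x)|\le C\log(2+\|x\|)$, so $\pi$ is tempered.

Suppose that $m$ is a polynomial of degree $n\ge1$. Then
$\log m\ge n\log r-C$ on a fixed proportion of $B(0,r)$ for large $r$. By the
bound on the mean oscillation, the average of $\log m$ over $B(0,r)$ tends to
infinity. On the other hand, $\phi*\log m$ differs from $\log m$ by a bounded
function, and its Laplacian is $\dv g\le0$. Its averages over $B(0,r)$ are
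therefore at most its value at $0$. This is a contradiction. \hfill$\Box$

\subsection{Proof of Lemma \ref{transfer}}

For a real analytic function $f$, let ${\cal V}_n(f)$ be the linear span of the
functions $x^\mu\partial^\lambda f$ with $|\mu|+|\lambda|\le n$. By results of
Bernstein and Kashiwara, $f$ satisfies a system (\ref{hol}) if and only if
$\dim{\cal V}_n(f)=O(n^k)$; see \cite[Section 1.4]{SST00} and \cite{Zei90}.

By Lemma \ref{reg}, the elements of ${\cal V}_n(S)$ and their derivatives grow
at most polynomially. On such functions, convolution with $\phi$ is injective
and satisfies
\[
\phi*(\partial_jf)=\partial_j(\phi*f),\qquad
\phi*(x_jf)=(\theta_j+\partial_j)(\phi*f).
\]
It therefore maps ${\cal V}_n(S)$ bijectively onto ${\cal V}_n(\phi*S)$. Since
the risk is $k+\phi*S$, the lemma follows. \hfill$\Box$

\subsection{Functions of Exponential Type}\label{A3}

For a nonempty compact convex set $K\subset\CC$, let $\cE(K)$ be the space of
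entire functions $f$ such that, for every $\epsilon>0$,
\[
|f(s)|\le C_\epsilon\,e^{\epsilon|s|}\max_{t\in K}|e^{-ts}|
\qquad\forall s\in\CC .
\]
This space is stable under differentiation and under multiplication by
polynomials, and $\cE(K)\,\cE(K')\subset\cE(K+K')$.

We use P\'olya's theorem \cite[Chapter 5]{Boa54} in the following form. An
entire function $f$ belongs to $\cE(K)$ if and only if
\begin{equation}\label{polya}
f(s)=\oint B_f(t)\,e^{-ts}\,dt,
\end{equation}
where the contour surrounds $K$, and the Borel transform $B_f$ is holomorphic
outside $K$ and vanishes at infinity. The transform is unique and linear in
$f$. If $f\not\equiv0$, there is a smallest such set $K_f$, and
\begin{equation}\label{indicator}
\kappa(f)=\min\{\re t:t\in K_f\}.
\end{equation}

\end{document}
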